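\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dpm}{\{1,-1\}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tg}{\mathsf{tag}}
\renewcommand{\epsilon}{\varepsilon}

\title{Learning $t$-wise Markov Random Fields Efficiently Takes $n^t$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a polynomial-time algorithm needs to learn a bounded-width $t$-wise Markov random field (MRF) on $n$ variables in statistical distance. With unlimited time, $\tilde O(n^2)$ samples suffice for every fixed $t$. We prove that for every $t\ge3$, a polynomial-time algorithm that outputs an MRF needs $n^{t-o(1)}$ samples unless $\mathsf{NP}=\mathsf{RP}$. Under the Learning with Errors assumption, the same bound holds for algorithms that may output any efficiently computable unnormalized density.

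The exponent is tight. We give a polynomial-time algorithm that uses $\tilde O(n^t)$ samples, improving the $\tilde O(n^{4t})$ bound of Klivans and Meka. The jump from $n^2$ to $n^t$ occurs exactly where the Dobrushin coefficient of the model crosses $1$.
\end{abstract}

\section{Introduction}

A binary \emph{$t$-wise Markov random field} (MRF) is a distribution $\D_p$ on $\dpm^n$ with $\D_p(x)\propto\exp(p(x))$, where $p$ is a multilinear polynomial of degree at most $t$. The case $t=2$ is the Ising model. The \emph{width} of the model is the largest total weight of the monomials that contain any one variable.

Algorithms for learning such models from samples go back to the work of Chow and Liu on trees \cite{CL}. Following Bresler \cite{Bre}, a sequence of papers \cite{VMLC,KM,HKM,WSD} showed that the dependency graph of a non-degenerate model of bounded width can be recovered in polynomial time from $O(\log n)$ samples. For this task, efficient algorithms match the information-theoretic dependence on $n$.

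Much less is known about learning the distribution itself. Klivans and Meka \cite{KM} gave the first efficient algorithm that outputs an MRF close to a higher-order $\D_p$ in statistical distance. It uses $\tilde O(n^{4t})$ samples, and later results for higher-order models also use $\mathrm{poly}(n^t)$ samples \cite{CK}. For bounded-width Ising models, Daskalakis, Kandiros, and Yao \cite{DKY} obtain $\tilde O(n^4)$ in general and $\tilde O(n^3)$ under a regularity assumption.

These bounds may look like an artifact of estimating all $n^t$ coefficients. A bounded-width model can be approximated by one with only $O(n^2)$ monomials, and the algorithm of \cite{KM} is designed to exploit exactly this kind of sparsity. We show that, in the worst case, no efficient algorithm can exploit it.

\subsection{Our Results}

Fix $t\ge3$ and a width bound $\lambda>1$, and consider learning to statistical distance $1/10$. With unlimited time, $O(n^2\log n)$ samples suffice (Theorem~\ref{th:quad}). For polynomial-time algorithms we prove the following.

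\begin{itemize}
\item Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm that outputs an MRF succeeds with $n^{t-\gamma}$ samples, for any $\gamma>0$. This holds even if the hypothesis may have arbitrary width and order $n^{\Omega(1)}$ (Theorem~\ref{th:np}).

\item Under the Learning with Errors (LWE) assumption, the same is true when the hypothesis is an arbitrary circuit computing an unnormalized log-density (Theorem~\ref{th:lwe}).

\item There is an algorithm that uses $O(n^t\log^4n/\epsilon^2)$ samples and outputs a $t$-wise MRF within distance $\epsilon$, for any $\epsilon\ge1/n$ (Theorem~\ref{th:upper}). This also holds for $t=2$.
\end{itemize}

The lower bounds hold for models whose Dobrushin coefficient exceeds $1$ by an arbitrarily small constant. When the coefficient is a constant below $1$, a polynomial-time algorithm needs only $O(n^2\log n)$ samples (Theorem~\ref{th:quad}).

A sample lower bound is also a time lower bound. Klivans and Meka justified their $n^{O(t)}$ running time by the conjectured average-case hardness of sparse parities with noise. For learning in statistical distance, Theorem~\ref{th:np} gives a running-time lower bound of $n^{t-o(1)}$ from $\mathsf{NP}\ne\mathsf{RP}$ alone.

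Gaps between statistical and computational sample complexity were first obtained from cryptography \cite{DGR}. Blanc, Koch, Strassle, and Tan \cite{BKST} obtained such gaps from $\mathsf{NP}$-hardness, for concept classes built for the purpose. Here the class is a standard one. Earlier hardness results for MRFs concern learning from sufficient statistics \cite{BGS,Mon}, models with hidden variables \cite{BMV}, and learning to \emph{generate} new samples \cite{RV}. The last of these, due to Risteski and Vuong, is the closest to ours in technique. Their task is hard for every polynomial sample size, whereas ours becomes easy at $n^t$ samples, so our reduction has to lose almost nothing in the exponent.

\subsection{Our Approach}

\paragraph{The lower bound.}
Start with a model $p_0$, known to the learner, that has many modes. Each mode carries a \emph{tag}. The modes for one special tag $u^*$ have much more entropy than all the others together, and finding $u^*$ is computationally hard. The true model is
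\[
p(x)=p_0(x)-n^{o(1)}\cdot A(x)^t,
\]
where $A$ is a linear function that is about $1$ on the special modes and about $n^{-1/2}$ on a typical mode. The second term removes the special modes. On a typical sample its size is only about $n^{-t/2}$, so it cannot be detected with $n^{t-\gamma}$ samples. We can therefore simulate the samples without knowing $u^*$. But a hypothesis close to $\D_p$ must also remove the special modes, and in doing so it reveals information about $u^*$.

We represent logical bits by blocks of ferromagnetically coupled spins, following \cite{Sly,BMV,RV}. To reach the exponent $t$, the blocks must be very small, and then their fluctuations are far from independent. We handle this by making almost all constraints parities, for which the joint law of the fluctuations is exactly the same in every mode.

We must also stop the hypothesis from recognizing the special modes by some feature other than the tag. For polynomial hypotheses we use secret sharing, in the spirit of private circuits \cite{ISW}, together with the fact that low-degree threshold functions do not correlate with parity \cite{ABFR}. For general hypotheses we use a lattice trapdoor that works for all tags but one \cite{PW,ABB,MP}.

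\paragraph{The algorithm.}
As in \cite{KM}, we regress each variable on the others. A small mean-squared error is not enough, since the hypothesis could have a spurious mode where no sample falls. We arrange that the error at \emph{every fixed point} of the cube has small exponential moments. For this we add Gaussian noise to gradient descent, which gives dimension-free concentration. We then cancel the bias caused by the nonlinear link with a Taylor expansion evaluated on independent runs, a device from functional estimation (see \cite{KL}).

\subsection{Organization}

Section~\ref{sec:quad} gives the bounds that use $\tilde O(n^2)$ samples, and Section~\ref{sec:upper} gives the $\tilde O(n^t)$ algorithm. Section~\ref{sec:embed} turns any efficient learner with fewer samples into a test that detects a hidden mode. Sections~\ref{sec:np} and~\ref{sec:lwe} derive the two lower bounds from this test. The last three sections do not depend on Sections~\ref{sec:quad} and~\ref{sec:upper}.

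\section{Preliminaries}

\begin{itemize}
\item For a multilinear polynomial $p=\sum_I\hat p(I)\prod_{i\in I}x_i$, put $\|p\|_1=\sum_I|\hat p(I)|$. Partial derivatives are written $\partial_ip$ and $\partial_Ip$. Functions on $\dpm^n$ are identified with their multilinear extensions.

\item The \emph{width} of $p$ is $\max_i\|\partial_ip\|_1$. Its \emph{Dobrushin coefficient} is $\max_i\sum_{j\ne i}\|\partial_i\partial_jp\|_1$, as in Simon's form of Dobrushin's condition \cite{Sim}. For degree $t$, the coefficient is at most $t-1$ times the width.

\item $\M(t,\lambda)$ is the class of $\D_p$ with $p$ of degree at most $t$ and width at most $\lambda$. We take $\hat p(\emptyset)=0$. The subclass with Dobrushin coefficient at most $\alpha$ is $\M(t,\lambda,\alpha)$. For $Z\sim\D_p$ we have $\E[Z_i\mid Z_{-i}]=\tanh\partial_ip(Z)$.

\item A \emph{learner with error $\epsilon$} receives independent samples from $\D_p$ and, with probability at least $2/3$, outputs $q$ with $\tv(\D_p,\D_q)\le\epsilon$. The default error is $1/10$. An \emph{energy-based} learner outputs a circuit computing $q:\dpm^n\to\mathbb Q\cup\{-\infty\}$. A \emph{degree-$T$} learner is the special case that lists the nonzero coefficients of a polynomial $q$ of degree at most $T$.

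\item Real numbers are computed to polynomially many bits. We omit the resulting exponentially small errors.
\end{itemize}

\begin{lemma}\label{lm:tv}
Let $q$ be a random function such that $\E\,e^{\pm2(q(x)-p(x))}\le1+\eta$ for every $x\in\dpm^n$ and both signs. Then $\E\,\tv(\D_p,\D_q)\le\sqrt{2\eta}$.
\end{lemma}
\begin{proof}
Let $\Delta=q-p$ and $a=\E_{\D_p}e^\Delta$. Then
\[
2\tv(\D_p,\D_q)=\E_{\D_p}|e^\Delta/a-1|\le\E_{\D_p}|e^\Delta-1|+|a-1|\le2\,\E_{\D_p}|e^\Delta-1|.
\]
Now average over $q$, and use $(e^\Delta-1)^2\le e^{2\Delta}+e^{-2\Delta}-2$ and Cauchy--Schwarz.
\end{proof}

\section{Learning from Quadratically Many Samples}\label{sec:quad}

This section combines known arguments: Maurey's sparsification in part (a), and the link between pseudolikelihood and functional inequalities \cite{KHR} in part (b).

\begin{theorem}\label{th:quad}
Let $\lambda\ge1$ and $\epsilon\in(0,1)$.
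\begin{enumerate}
\item[(a)] $\M(t,\lambda)$ can be learned with error $\epsilon$ from $O(t\lambda^2n^2\log n/\epsilon^4)$ samples. The hypothesis has degree at most $t$ and $O(\lambda^2n^2/\epsilon^2)$ monomials.
\item[(b)] For $\alpha<1$, the class $\M(t,\lambda,\alpha)$ has a degree-$t$ learner with error $\epsilon$ that uses $N=O(t\lambda^2n^2\log n/((1-\alpha)^2\epsilon^4))$ samples and runs in time $\mathrm{poly}(n^t,N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $\|p\|_1\le n\lambda$, the polynomial $p$ is the mean of a random element of $\{0\}\cup\{\pm n\lambda\prod_{i\in I}x_i:|I|\le t\}$. Let $q$ be the average of $K$ independent copies. Hoeffding's lemma gives $\E e^{\pm2(q(x)-p(x))}\le e^{2n^2\lambda^2/K}$. By Lemma~\ref{lm:tv}, for $K=O(n^2\lambda^2/\epsilon^2)$ one of the at most $(3(n+1)^t)^K$ possible averages is within distance $\epsilon/4$ of $\D_p$. Given a finite family $\mathcal F$ and $O(\log|\mathcal F|/\epsilon^2)$ samples, the minimum distance estimate \cite{DL} has error at most three times the optimum plus $\epsilon/4$, with probability $2/3$. This proves (a).

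(b) Let $q$ minimize the empirical mean of $\sum_i\log(1+e^{-2Z_i\partial_iq(Z)})$ over the polynomials defining $\M(t,\lambda,\alpha)$. This is a convex program. Let $\mathrm{KL}_i$ be the relative entropy of the conditional law of coordinate $i$ under $\D_p$ with respect to that under $\D_q$, averaged over $\D_p$. The excess risk of $q$ is $\sum_i\mathrm{KL}_i$. The standard Rademacher bound for Lipschitz losses over an $\ell_1$ ball, applied to each $i$ as in \cite{WSD}, gives $\E\sum_i\mathrm{KL}_i=O(n\lambda\sqrt{t\log n/N})$.

Flipping $x_j$ changes the conditional law of $x_i$ under $\D_q$ by at most $\|\partial_i\partial_jq\|_1$ in statistical distance. So Glauber dynamics contracts Hamming distance by a factor $1-(1-\alpha)/n$, and its spectral gap is at least $(1-\alpha)/n$ \cite[Theorem 13.1]{LP}. That is, for every $f$,
\[
(1-\alpha)\Var_{\D_q}f\le\sum_i\E_{\D_q}\Var(f\mid X_{-i}).
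\]
Take $f=\sqrt{\D_p/\D_q}$. Any two distributions $P,Q$ satisfy $\tv(P,Q)^2\le1-(\sum_x\sqrt{P(x)Q(x)})^2\le\mathrm{KL}(P\|Q)$. Using the first inequality on the left and the second on the right gives $(1-\alpha)\tv(\D_p,\D_q)^2\le\sum_i\mathrm{KL}_i$. Markov's inequality finishes the proof.
\end{proof}

\section{Learning Markov Random Fields from $\tilde O(n^t)$ Samples}\label{sec:upper}

\begin{theorem}\label{th:upper}
Fix $t\ge2$ and $\lambda>0$. For $1/n\le\epsilon\le1$, the class $\M(t,\lambda)$ has a polynomial-time degree-$t$ learner with error $\epsilon$ that uses $O(n^t\log^4n/\epsilon^2)$ samples.
\end{theorem}

In this section $n$ is large, and $C,c$ are positive constants that depend only on $t$ and $\lambda$. Let $Z\sim\D_p$, and write
\[
p_i=\partial_ip,\qquad r_i(z)=z_i-\tanh p_i(z),\qquad\|f\|^2=\E f(Z)^2.
\]
The residual $r_i$ is orthogonal to every function that does not involve $x_i$.

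\subsection{Low-degree polynomials under bounded width}

\begin{lemma}\label{lm:div}
If each $b_i$ does not involve $x_i$, then $\|\sum_ir_ib_i\|^2\le C\sum_i\big(\|b_i\|^2+\sum_j\|\partial_jb_i\|^2\big)$.
\end{lemma}
\begin{proof}
The diagonal terms sum to at most $4\sum_i\|b_i\|^2$. For $i\ne j$ let $A_{ij}=\|\partial_i\partial_jp\|_1\le\lambda$, and condition on all coordinates except $i,j$. Then $b_i=a+a'x_j$ and $b_j=b+b'x_i$, where $a'=\partial_jb_i$ and $b'=\partial_ib_j$.

The function $r_i$ is within $A_{ij}$ of a function that does not involve $x_j$. Hence $r_ir_j$ and $r_ir_jZ_i$ have conditional means at most $2A_{ij}$ in absolute value. By symmetry so does $r_ir_jZ_j$. The conditional mean of $r_ib_ir_jb_j$ is therefore at most
\[
2A_{ij}(|ab|+|ab'|+|a'b|)+4|a'b'|\le C\big(A_{ij}(a^2+b^2)+a'^2+b'^2\big).
\]
Use $a^2\le2b_i^2+2a'^2$ and $b^2\le2b_j^2+2b'^2$, take expectations, and sum using $\sum_jA_{ij}\le t\lambda$.
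\end{proof}

\begin{lemma}\label{lm:nik}
If $f$ has degree at most $t-1$, then $\sum_j\|\partial_jf\|^2\le C\|f\|^2$, and $f(x)^2\le Cn^{t-1}\|f\|^2$ for all $x\in[-1,1]^n$.
\end{lemma}
\begin{proof}
We prove the first bound by induction on the degree; it is trivial for constants. Since $f-x_j\partial_jf$ does not involve $x_j$,
\[
\E[f\,r_j\partial_jf]=\E[r_jZ_j(\partial_jf)^2]=\E[(1-\tanh^2p_j)(\partial_jf)^2]\ge c\|\partial_jf\|^2.
\]
Sum over $j$. By Lemma~\ref{lm:div} and the induction hypothesis for each $\partial_jf$,
\[
c\sum_j\|\partial_jf\|^2\le\|f\|\cdot\Big\|\sum_jr_j\partial_jf\Big\|\le C\|f\|\Big(\sum_j\|\partial_jf\|^2\Big)^{1/2},
\]
which completes the induction. Iterating the first bound gives $\sum_I\|\partial_If\|^2\le C\|f\|^2$. For the second bound, apply Cauchy--Schwarz to $f(x)=\sum_{|I|<t}\partial_If(Z)\prod_{i\in I}(x_i-Z_i)$ and average over $Z$.
\end{proof}

\subsection{Concentration from Gaussian noise}

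\begin{lemma}\label{lm:smooth}
Let $X_1,\dots,X_N$ be i.i.d.\ vectors in a Euclidean space with $|X_s|\le\sqrt N$ and $\E\langle a,X_s\rangle^2\le\sigma^2|a|^2$ for all $a$, where $\sigma\ge1$. Let $G$ be an independent standard Gaussian, and let $Y=\frac1N\sum_sX_s+G/\sqrt N$. If $F$ is $L$-Lipschitz and $L\le\sqrt N$, then
\[
\E\,e^{F(Y)-\E F(Y)}\le e^{5\sigma^2L^2/N}.
\]
\end{lemma}
\begin{proof}
Put $U_s=X_s/\sqrt N$, $f(v)=F(v/\sqrt N)$, and $g(v)=\E f(v+G)$. Both $f$ and $g$ are $\ell$-Lipschitz with $\ell=L/\sqrt N\le1$. Gaussian concentration gives $\E e^{f(v+G)-g(v)}\le e^{\ell^2/2}$ for each $v$. It remains to treat $g(\sum_sU_s)$.

The Hermite expansion of $f(v+\cdot)$ and the Gaussian Poincar\'e inequality give
\[
g(v+u)-g(v)=\sum_{j\ge1}\frac{\langle\nabla^jg(v),u^{\otimes j}\rangle}{j!},\qquad
\sum_{j\ge1}\frac{|\nabla^jg(v)|^2}{j!}=\Var f(v+G)\le\ell^2,
\]
where tensors carry the Frobenius norm. Since $|U_s|\le1$, each tensor $A$ of order $j$ satisfies $\E\langle A,U_s^{\otimes j}\rangle^2\le\E|A(U_s,\cdot)|^2\le\sigma^2|A|^2/N$. By Cauchy--Schwarz, $\E(g(v+U_s)-g(v))^2\le2\sigma^2\ell^2/N$ for every $v$.

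By Jensen's inequality, the increments of the Doob martingale of $g(\sum_sU_s)$ have conditional variance at most $2\sigma^2\ell^2/N$. They are also bounded by $2$. As $e^y\le1+y+2y^2$ for $|y|\le2$, the martingale contributes a factor of at most $e^{4\sigma^2\ell^2}$.
\end{proof}

\subsection{The algorithm}

Let $V_i$ be the space of multilinear polynomials of degree at most $t-1$ that do not involve $x_i$. Draw $Cn^{t-1}\log n$ samples, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the empirical inner product and norm. By Lemma~\ref{lm:nik} and the matrix Chernoff bound \cite{Tro}, with probability $0.99$ we have $\frac12\|f\|^2\le|f|^2\le2\|f\|^2$ for all $f$ of degree at most $t-1$. Fix samples for which this holds.

For $z\in[-1,1]^n$, define $K_{i,z}\in V_i$ by $\langle K_{i,z},f\rangle=f(z)$ for all $f\in V_i$. By Lemma~\ref{lm:nik}, $|K_{i,z}|^2\le D$ for some $D=Cn^{t-1}$. We estimate $\theta^*=(p_1,\dots,p_n)$ in the Euclidean space $\mathcal H=\bigoplus_iV_i$. The parameters are
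\[
\kappa=n^{-1/2},\quad J=2t+5,\quad H=4t+12,\quad R=C_0\log n,\quad N=C_1nDR\log^2n/\epsilon^2,
\]
for large constants $C_0,C_1$. Put $\zeta=n^{-t-3}$, so that $\kappa^{J+1}=\kappa^{H/2}=\zeta$.

Let $\tau$ equal $\tanh$ on $[-\lambda-1,\lambda+1]$ and follow its tangent lines outside, so that $c\le\tau'\le1$. Let $[y]_a$ denote $y$ clipped to $[-a,a]$. The bias correction is
\[
\Gamma(u_0,\dots,u_J)=\tfrac12\big(\tanh'(u_0)-\tanh'(u_0+d_1)\big)d_1+\sum_{l=2}^J\frac{\tanh^{(l)}(u_0)}{l!}\,d_1\cdots d_l,
\qquad d_j=[u_j-u_0]_{2\kappa}.
\]
It satisfies $|\Gamma|\le C\kappa^2$ and is $C\kappa$-Lipschitz. For $\theta\in\mathcal H$ let
\[
q_\theta(x)=\sum_ix_i\,\theta_i(x_1,\dots,x_{i-1},0,\dots,0).
\]
Then $q_{\theta^*}=p$, and for each $x\in\dpm^n$ the linear map $\theta\mapsto q_\theta(x)$ has norm at most $\sqrt{nD}$.

\begin{algorithm}[h]
\caption{\textsc{Debiased Descent}}\label{alg}
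\begin{algorithmic}[1]
\State Take a complete tree of depth $H$ in which each internal vertex $v$ has children $v0,\dots,vJ$. Set $\theta^v=0\in\mathcal H$ at every vertex.
\For{$R$ rounds, simultaneously at all internal vertices $v$}
\State Draw fresh samples $Z^1,\dots,Z^N$ and a fresh standard Gaussian $G\in\mathcal H$.
\State For each $i$, add to $\theta_i^v$ the vector
\[
\frac1{3N}\sum_{s=1}^N\Big(Z_i^s-\tau(\theta_i^v(Z^s))-\Gamma\big(\theta_i^{v0}(Z^s),\dots,\theta_i^{vJ}(Z^s)\big)\Big)K_{i,Z^s}+\frac{G_i}{\sqrt N}.
\]
\EndFor
\State \textsc{Return} $q_\theta$, where $\theta$ is the value at the root.
\end{algorithmic}
\end{algorithm}

The tree has constant size, so Algorithm~\ref{alg} runs in polynomial time and uses $O(RN)=O(n^t\log^4n/\epsilon^2)$ samples.

We compare it with an \emph{ideal process}. This process runs on the infinite tree, starts from $\theta^*$ at every vertex, and replaces $\tau(u)$, at coordinate $i$ and sample $z$, by
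\[
\tilde\tau(u)=\tanh\big(p_i(z)+[u-p_i(z)]_\kappa\big).
\]
After $k$ rounds all its vertices have the same law, and siblings are independent. Write $\tilde\theta_k$ for the value at the root.

\begin{claim}\label{cl:stable}
Apply one update, with the same randomness, to two inputs that differ by $\delta\in\mathcal H$ at $v$ and by $\delta^j$ at $vj$. The outputs differ in expected norm by at most $\rho|\delta|+C\kappa\sum_j|\delta^j|$. Here $\rho$ is a constant less than $1$ for the link $\tau$, and $\rho=1$ for $\tilde\tau$.
\end{claim}
\begin{proof}
For any function $b$, duality gives $|\E[b(Z)K_{i,Z}]|\le\sqrt2\|b\|$. Since $N\ge D$,
\begin{equation}\label{eq:kernel}
\E\Big|\frac1N\sum_sb(Z^s)K_{i,Z^s}\Big|^2\le2\|b\|^2+\frac DN\|b\|^2\le3\|b\|^2.
\end{equation}
For $f\in V_i$ and any function $w$ with values in $[0,1]$, expanding the square and using \eqref{eq:kernel} gives
\begin{equation}\label{eq:contract}
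\E\Big|f-\frac1{3N}\sum_sw(Z^s)f(Z^s)K_{i,Z^s}\Big|^2\le|f|^2-\tfrac13\E[wf^2].
\end{equation}
Apply \eqref{eq:contract} with $f=\delta_i$ and $w$ the difference quotient of the link. This lies in $[c,1]$ for $\tau$ and in $[0,1]$ for $\tilde\tau$. Apply \eqref{eq:kernel} to the difference of the $\Gamma$ terms. Sum each bound over $i$ and use the triangle inequality.
\end{proof}

\begin{claim}\label{cl:conc}
If $k\le R$ and $F:\mathcal H\to\mathbb R$ is $L$-Lipschitz with $L\le\sqrt N/2$, then $\E\,e^{F(\tilde\theta_k)-\E F(\tilde\theta_k)}\le e^{CRL^2/N}$.
\end{claim}
\begin{proof}
Measure the distance between two states of the tree by $\sum_v\kappa^{|v|/2}|\theta^v-\theta'^v|$, where $|v|$ is the depth of $v$. By Claim~\ref{cl:stable}, one round increases the expected distance by a factor of at most $1+C\sqrt\kappa$. So $R$ rounds increase it by a factor of at most $2$. The conditional mean of $F(\tilde\theta_k)$ given the state after any round $j\le k$ is thus $2L\kappa^{|v|/2}$-Lipschitz in $\theta^v$. It depends on finitely many vertices.

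Given the current state, the updates at different vertices are independent. Each has the form in Lemma~\ref{lm:smooth}, with $X=\frac13\big((r_i(Z)+e_i(Z))K_{i,Z}\big)_{i\le n}$ for functions $e_i$ with $|e_i|\le2\kappa$. We have $|X|^2\le nD\le N$. By Lemmas~\ref{lm:div} and~\ref{lm:nik}, every $a\in\mathcal H$ satisfies
\[
\E\langle a,X\rangle^2\le\Big\|\sum_ir_ia_i\Big\|^2+4n\kappa^2\sum_i\|a_i\|^2\le C|a|^2.
\]
Reveal the updates one at a time and apply Lemma~\ref{lm:smooth} to each. Since $\sum_v\kappa^{|v|}\le2$, each round contributes a factor of at most $e^{CL^2/N}$.
\end{proof}

Let $m_k=\E\tilde\theta_k$. Fix $i$ and $z$, and put $\xi=\tilde\theta_{k,i}(z)-m_{k,i}(z)$. Claim~\ref{cl:conc} with $F(\theta)=\pm\sqrt{N/(RD)}\,\theta_i(z)$ gives $\Pr[|\xi|>y\kappa/(\sqrt{C_1}\log n)]\le Ce^{-y}$ for all $y>0$. For large $C_1$ it follows that
\begin{equation}\label{eq:tail}
\E\big[(1+|\xi|)^{J+1}\,\mathbf 1\{|\xi|>\kappa/2\}\big]\le\zeta^2.
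\end{equation}

\begin{claim}\label{cl:bias}
For all $k\le R$ and all $i$, we have $|m_{k,i}-p_i|\le Ck\zeta$. In particular, $|m_{k,i}(z)-p_i(z)|\le CR\zeta\sqrt D\le\kappa/2$ for every $z$.
\end{claim}
\begin{proof}
We use induction on $k$, starting from $m_0=\theta^*$. Fix $z$, and let $u_0,\dots,u_J$ be independent copies of $\tilde\theta_{k,i}(z)$, with mean $m$. If all of them are within $\kappa/2$ of $m$, no clipping occurs in $\tilde\tau(u_0)+\Gamma(u_0,\dots,u_J)$. With or without clipping, this expression is at most $C\prod_j(1+|u_j-m|)^J$ in absolute value. By \eqref{eq:tail}, removing the clipping changes its mean by $O(\zeta)$.

Without clipping, the first term of $\Gamma$ has mean $\E[\tanh'(u_0)(m-u_0)]$, by the symmetry between $u_0$ and $u_1$. Also $\E[d_1\cdots d_l\mid u_0]=(m-u_0)^l$. By Taylor's theorem and \eqref{eq:tail},
\[
\E\tilde\tau(u_0)+\E\Gamma=\E\sum_{l=0}^J\frac{\tanh^{(l)}(u_0)}{l!}(m-u_0)^l+O(\zeta)=\tanh m+O(\zeta).
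\]
Therefore, up to a vector of norm $O(\zeta)$,
\[
m_{k+1,i}-p_i=m_{k,i}-p_i-\tfrac13\E\big[(\tanh m_{k,i}(Z)-\tanh p_i(Z))K_{i,Z}\big].
\]
By \eqref{eq:contract} and Jensen's inequality, the right side has norm at most $|m_{k,i}-p_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Claims~\ref{cl:conc} and~\ref{cl:bias}, every $x$ satisfies
\[
\E\,e^{\pm2(q_{\tilde\theta_R}(x)-p(x))}\le\exp\big(CRnD/N+CRn\sqrt D\,\zeta\big)=1+o(\epsilon^2).
\]
By Lemma~\ref{lm:tv}, the ideal process has expected error $o(\epsilon)$.

Now run both processes with the same randomness, and let $E_k=\sum_{|v|<H}\kappa^{|v|/2}\,\E|\theta_k^v-\tilde\theta_k^v|$. By \eqref{eq:tail} and Claim~\ref{cl:bias}, the values of $\tau$ and $\tilde\tau$ at $\tilde\theta_{k,i}(z)$ differ by at most $\zeta$ in root mean square. By \eqref{eq:kernel}, using $\tau$ in one ideal update changes it by at most $\sqrt n\,\zeta$ in expected norm. The same two facts give $\E|\tilde\theta_k^v|\le C\sqrt n$, which bounds the discrepancy at each leaf. The leaves have weight $\kappa^{H/2}=\zeta$. Claim~\ref{cl:stable} for the link $\tau$ now gives
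\[
E_{k+1}\le(\rho+C\sqrt\kappa)E_k+C\sqrt n\,\zeta,\qquad E_0\le2\lambda\sqrt n.
\]
Hence $E_R\le C\sqrt n\,\zeta$ for large $C_0$, and $\E\max_x|q_{\theta_R}(x)-q_{\tilde\theta_R}(x)|\le\sqrt{nD}\,E_R=o(\epsilon)$. The theorem follows from Markov's inequality.
\end{proof}

\section{Hiding a Mode in a Markov Random Field}\label{sec:embed}

We now turn to the lower bounds. From here on, asymptotic notation refers to a parameter $k\to\infty$, and we identify $\F_2$ with $\dpm$ in the usual way. A \emph{$j$-wise uniform} distribution is one in which any $j$ coordinates are uniformly distributed.

\begin{definition}
A \emph{tagged system} of size $S$ is a list of at most $S$ constraints on at most $S$ Boolean variables, each constraint involving at most three variables. The first $k$ coordinates of a solution are its \emph{tag}.
\end{definition}

\begin{theorem}\label{th:embed}
Fix $t\ge3$, $\lambda>1$, $\gamma\in(0,1]$, an integer $c\ge1$, and an even integer $r\ge20ct/\gamma$. Suppose $\M(t,\lambda,\lambda)$ has a polynomial-time energy-based learner that uses at most $n^{t-\gamma}$ samples. Then there is a randomized $\mathrm{poly}(k)$-time algorithm \textsc{Test}. It receives a tagged system of size $k^c$ with solution set $Y$, independent samples from a distribution $\nu$ on $Y$, and a challenge $y\in Y$. For large $k$ it has the following properties.
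\begin{enumerate}
\item If the challenge is another independent sample from $\nu$, it accepts with probability at least $1/2$.
\item Suppose $Y$ is the disjoint union of nonempty sets $Y^0$ and $Y^1$ such that
\begin{itemize}
\item all elements of $Y^1$ have the same tag $u^*$, and $|Y^1|\ge k|Y^0|$;
\item the law of the tag of a uniform element of $Y^0$ is pointwise at most twice some $2rt$-wise uniform distribution.
\end{itemize}
If $\nu$ is uniform on $Y^0$ and the challenge is independently uniform on $Y^1$, it accepts with probability at most $0.45$.
\item If the learner has degree $n^{1/(6r)}$, then for every fixing of the samples, the coins, and the tag of the challenge, acceptance is a polynomial threshold function of $y$ of degree at most $k^{1/3}$.
\end{enumerate}
\end{theorem}

\subsection{The construction}

For a tag $u\in\dpm^k$ and a string $a=a_1\cdots a_j\in[k]^j$, write $u_a=u_{a_1}\cdots u_{a_j}$. We add variables that compute these products. For strings of length one, let $y_a$ and $y'_a$ both name the tag variable $u_a$. For $2\le j\le r$, add new variables $y_a,y'_a$ and the \emph{parity constraints}
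\[
y'_{a_1\cdots a_j}=y'_{a_2\cdots a_j},\qquad y_{a_1\cdots a_j}=y_{a_1\cdots a_{j-1}}\,y'_{a_1\cdots a_j}.
\]
Each solution in $Y$ extends uniquely, with $y_a=u_a$, and we identify it with its extension. A parity constraint has the form $\prod_{v\in e}y_v=1$ with $|e|\le3$. Every variable lies in at most $2k$ of them. Let $V$ be the set of all variables, and put
\[
S=k^c,\qquad W=S^2,\qquad\delta=S^{-4},\qquad B=S^{16},\qquad\beta=(1+\lambda)/2.
\]
Let $m\in(0,1)$ solve $m=\tanh(\beta m)$.

Each $v\in V$ gets a block of $B$ spins, so $n=B|V|=O(k^{r+16c})$. Let $M_v(x)$ be the sum of the spins in block $v$, divided by $mB$. For each original constraint $\mathcal C$, let $\psi_{\mathcal C}$ be the multilinear polynomial that is $0$ on satisfying assignments and $-1$ on the others. Define
\begin{equation}\label{eq:p0}
p_0(x)=\frac\beta B\sum_{v\in V}\ \sum_{i<j\text{ in block }v}x_ix_j+W\sum_e\prod_{v\in e}M_v(x)+W\sum_{\mathcal C}\psi_{\mathcal C}(M(x)).
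\end{equation}
This polynomial can be computed from the tagged system. The true model, which appears only in the analysis, is
\[
p=p_0-3S\cdot A^t,\qquad A(x)=k^{-r}\sum_{a\in[k]^r}u^*_a\,M_{y_a}(x).
\]
The first sum in \eqref{eq:p0} contributes less than $\beta$ to the width and to the Dobrushin coefficient of $p$. All other terms contribute $O(WS/B)=o(1)$. Hence $\D_p\in\M(t,\lambda,\lambda)$.

Let $\Xi$ be the set of $\xi\in\dpm^n$ with $|M_v(\xi)-1|\le\delta$ for all $v$. For $y\in\dpm^V$ and $\xi\in\Xi$, let $x(y,\xi)$ be obtained by multiplying block $v$ of $\xi$ by $y_v$, for each $v$. Call $x(y,\xi)$ \emph{regular} if $y\in Y$.

\begin{lemma}\label{lm:regular}
If $Y\ne\emptyset$, a sample from $\D_p$ is regular except with probability $e^{-\Omega(S^2)}$.
\end{lemma}
\begin{proof}
Since $|p-p_0|=O(S)$ everywhere, it suffices to treat $\D_{p_0}$.

In an isolated block, the configurations with average spin $z$ have total weight $\exp(B\phi(z)+O(\log B))$. Here $\phi(z)$ is $\beta z^2/2$ plus the entropy of a sign with mean $z$. Its global maxima are at $\pm m$ and are non-degenerate. So $\big||M_v|-1\big|>\delta$ has probability $e^{-\Omega(B\delta^2)}=e^{-\Omega(S^8)}$. Given the other blocks, the remaining terms of $p_0$ change this probability by a factor of at most $e^{O(WS)}=e^{O(S^3)}$. By a union bound, the sample has the form $x(y,\xi)$ with $\xi\in\Xi$, except with probability $e^{-\Omega(S^8)}$.

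Condition on $\xi$. The first sum in \eqref{eq:p0} does not depend on $y$. The term for a parity constraint $e$ is $\prod_{v\in e}y_v$ times a coefficient $W(1+O(\delta))$. Given the original variables, the added variables are in bijection with these products. So the products are independent of each other and of the original variables, and each is $-1$ with probability at most $e^{-W}$. The third sum is $-W$ times the number of violated original constraints, plus $O(WS\delta)=o(1)$. Since $Y\ne\emptyset$, some original constraint is violated with probability at most $2^{S+1}e^{-W}$.
\end{proof}

On a regular configuration, the first two sums in \eqref{eq:p0} depend only on $\xi$. Therefore
\begin{equation}\label{eq:factor}
e^{p_0(x(y,\xi))}\propto\pi(\xi)\,e^{g(y,\xi)}\qquad(y\in Y,\ \xi\in\Xi),
\end{equation}
where $\pi$ is the distribution on $\Xi$ defined by those two sums, and $g$ is the third sum. We have $|g|=O(WS\delta)=o(1)$.

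\begin{lemma}\label{lm:pi}
The distribution $\pi$ can be sampled to within statistical distance $2^{-k}$ in time $\mathrm{poly}(k)$.
\end{lemma}
\begin{proof}
Given $(M_v)_{v\in V}$, the blocks are independent and uniform subject to their sums. So it suffices to sample $(M_v)$. Repeatedly resample a random coordinate from its conditional law, which has at most $B+1$ atoms. Changing $M_w$ within $[1-\delta,1+\delta]$ changes the conditional log-weights of $M_v$ by $O(W\delta)$ for each parity constraint containing both. The total influence of $w$ is thus $O(kW\delta)=o(1)$. By path coupling \cite{LP}, $O(|V|k)$ steps suffice.
\end{proof}

In the setting of property 2, let $\Omega^b=\{x(y,\xi):y\in Y^b,\ \xi\in\Xi\}$, and let $\mathcal E$ be $\D_{p_0}$ conditioned on $\Omega^0$. The next lemma is the source of the exponent $t$.

\begin{lemma}\label{lm:close}
For $N=\lfloor n^{t-\gamma}\rfloor$, we have $\tv(\D_p^{\otimes N},\mathcal E^{\otimes N})=o(1)$.
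\end{lemma}
\begin{proof}
Let $\Phi=3S\cdot A^t$. On a regular configuration with tag $u$,
\[
A=k^{-r}\sum_{a\in[k]^r}u_a^*u_a\,M_{y_a}(\xi),
\]
which is within $\delta$ of $(\langle u,u^*\rangle/k)^r$. Since $r$ is even, $\Phi\ge-1$ on $\Omega^0$. Also $\Phi\ge2S$ on $\Omega^1$.

Fix $\xi$ and expand $A^{2t}$ in the variables $u_ju_j^*$. Its coefficients are nonnegative and at most $2^{2t}$ times those of $(\langle u,u^*\rangle/k)^{2rt}$. When $u$ is $2rt$-wise uniform, every monomial has mean $0$ or $1$, so
\[
\E A^{2t}\le2^{2t}\,\E(\langle u,u^*\rangle/k)^{2rt}=O(k^{-rt}).
\]
By the assumption on tags and \eqref{eq:factor}, $\E_{\mathcal E}\Phi^2=O(S^2k^{-rt})$. As $\Phi\ge-1$, also $\E_{\mathcal E}(e^{-\Phi}-1)^2=O(S^2k^{-rt})$. This is $o(1/N)$, because
\[
NS^2k^{-rt}=O(k^{16ct+2c-r\gamma})=o(1).
\]
The law of $\D_p$ conditioned on $\Omega^0$ has density $e^{-\Phi}/\E_{\mathcal E}e^{-\Phi}$ with respect to $\mathcal E$. Its $\chi^2$-divergence from $\mathcal E$ is therefore $o(1/N)$, and the $N$-fold products are $o(1)$ apart.

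Finally, \eqref{eq:factor} gives $\D_p(\Omega^1)/\D_p(\Omega^0)\le(1+o(1))2^Se^{-2S}$. With Lemma~\ref{lm:regular}, this shows $\D_p(\Omega^0)=1-e^{-\Omega(S)}=1-o(1/N)$.
\end{proof}

\subsection{The test}

\begin{algorithm}[h]
\caption{\textsc{Test}, on challenge $y$}
\begin{algorithmic}[1]
\State Repeatedly draw $\bar y\sim\nu$ and $\bar\xi\sim\pi$, and keep $x(\bar y,\bar\xi)$ with probability $e^{g(\bar y,\bar\xi)}/2$, until $N$ configurations are kept. Accept if this takes more than $kN$ trials.
\State Run the learner on these configurations to get $q$. Use $q=0$ if it exceeds its time bound or its output has the wrong form. Let $f=q-p_0$.
\State Draw fresh $\bar y\sim\nu$ and $\xi,\bar\xi\sim\pi$. Accept if and only if $f(x(y,\xi))\ge f(x(\bar y,\bar\xi))$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:embed}]
Property 1 holds because, given $q$, the two points compared in Step 3 are i.i.d.

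For property 3, fixing the tag fixes all added variables. Each coordinate of $x(y,\xi)$ is then a constant or a signed copy of one original variable. Since $n\le k^{2r}$, the degree of $f$ is at most $k^{1/3}$.

For property 2, note that by \eqref{eq:factor} and Lemma~\ref{lm:pi}, Step 1 produces $\mathcal E^{\otimes N}$ up to distance $o(1)$. By Lemma~\ref{lm:close}, with probability at least $2/3-o(1)$ the learner returns $q$ with $\tv(\D_q,\mathcal E)\le0.1+o(1)$. Fix such a $q$.

Let $Z_0=\sum_{x\in\Omega^0}e^{p_0(x)}$. Adding a constant to $q$ does not affect the test, so we may assume
\[
\D_q(x)=e^{f(x)}\cdot e^{p_0(x)}/Z_0.
\]
Let $U=\{x:e^{f(x)}\ge1/100\}$. On $\Omega^0\setminus U$ we have $\D_q\le\mathcal E/100$, so $0.99\,\mathcal E(\Omega^0\setminus U)\le0.1+o(1)$. By \eqref{eq:factor}, $x(\bar y,\bar\xi)\notin U$ with probability at most $0.103$.

On the other hand, $\D_q(U)\le1$ gives $\sum_{x\in U}e^{p_0(x)}\le100Z_0$, while $\sum_{x\in\Omega^1}e^{p_0(x)}\ge(1-o(1))kZ_0$. By \eqref{eq:factor} again, $x(y,\xi)\in U$ with probability $O(1/k)$.

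Acceptance in Step 3 requires one of these two events. The total acceptance probability is at most $1/3+0.103+o(1)<0.45$.
\end{proof}

Both applications generate tags from a short seed, using the following standard construction.

\begin{fact}\label{f:tag}
For $\ell\ge\ell_0=2rt\lceil\log_2k\rceil$ there is an explicit linear map $\tg:\F_2^\ell\to\F_2^k$ whose value at a uniform input is $2rt$-wise uniform.
\end{fact}
\begin{proof}
Read the first $\ell_0$ bits as a polynomial of degree less than $2rt$ over the field of size $2^{\lceil\log_2k\rceil}$. Evaluate it at $k$ distinct points and keep one bit of each value.
\end{proof}

\section{Hardness of Learning $t$-wise Markov Random Fields}\label{sec:np}

\begin{theorem}\label{th:np}
For all $t\ge3$, $\lambda>1$, and $\gamma\in(0,1]$ there is $c'>0$ such that the following holds. If $\M(t,\lambda,\lambda)$ has a polynomial-time degree-$n^{c'}$ learner that uses at most $n^{t-\gamma}$ samples, then $\mathsf{NP}=\mathsf{RP}$.
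\end{theorem}

We use three known results.

\begin{fact}\label{f:known}\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite{ABFR}} A polynomial threshold function of degree $T\ge1$ on $k$ uniform bits has correlation $O(T/\sqrt k)$ with their parity.
\item[(b)] \textup{\cite{GL}} Suppose a randomized procedure outputs $\langle a,w\rangle$ with probability at least $1/2+\eta$ for uniform $a\in\F_2^k$. With $\mathrm{poly}(k,1/\eta)$ time and calls, one can produce a list that contains $w$ with probability at least $1/2$.
\item[(c)] \textup{\cite{VV}} If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}
\end{fact}

The next lemma encodes a computation so that low-degree threshold functions see only its tag.

\begin{lemma}\label{lm:share}
Consider at most $S_0$ quadratic equations over $\F_2$ in at most $S_0$ variables $(u,v)$, where $u\in\F_2^k$. In polynomial time one can build a tagged system of size $S_0^{O(1)}$ with these properties.
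\begin{itemize}
\item Its solution set is a disjoint union of nonempty sets $Y_{u,v}$ of equal size, one for each solution $(u,v)$ of the equations. Elements of $Y_{u,v}$ have tag $u$. Given $(u,v)$, a uniform element can be sampled in polynomial time.
\item If $(u,v)$ and $(u,v')$ are solutions and $P$ is a real polynomial of degree $T\ge1$, then
\[
\Big|\Pr_{y\in Y_{u,v}}[P(y)\ge0]-\Pr_{y\in Y_{u,v'}}[P(y)\ge0]\Big|=O(T/\sqrt k).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Replace each $v_i$ by a sum of shares $v_{i1}+\dots+v_{ik}$; we call $j$ the \emph{index} of $v_{ij}$. After expansion, an equation reads $c_1+\dots+c_L=0$, where each $c_l$ is a monomial of degree at most two in $u$ and the shares. For each equation separately, introduce a variable constrained to equal each $c_l$, and a variable $e_{ll'}=e_{l'l}$ for each pair $l\ne l'$. Replace the equation by
\begin{equation}\label{eq:flow}
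\sum_{l'\ne l}e_{ll'}=c_l\qquad(l=1,\dots,L).
\end{equation}
Break each of these into three-variable constraints by adding variables for its partial sums. The system \eqref{eq:flow} is solvable exactly when $\sum_lc_l=0$, and then its solutions form a coset of a fixed linear space. Let $Y_{u,v}$ be the set of solutions with tag $u$ whose shares add up to $v$. This gives the first property.

For the second, fix $y\in Y_{u,v}$. For $a\in\F_2^k$ we define a solution $y(a)$. First add $a_j(v_i+v'_i)$ to each share $v_{ij}$. The shares now encode $v$ if $a$ has even weight, and $v'$ otherwise. Each $c_l$ changes by a multilinear polynomial $\sum_{I\ne\emptyset}c_l^I\prod_{j\in I}a_j$. Here $c_l^I=0$ unless $I$ is contained in the set of at most two share indices that occur in $c_l$.

The equation $\sum_lc_l=0$ holds for every $a$, so each set $\{l:c_l^I=1\}$ has even size. Pair up its elements in increasing order, and add $\prod_{j\in I}a_j$ to $e_{ll'}$ for each pair $\{l,l'\}$. This restores \eqref{eq:flow}. Finally, recompute the partial sums.

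Every variable in row $l$ of \eqref{eq:flow}, including the partial sums, depends only on the $a_j$ whose index occurs in $c_l$. So each coordinate of $y(a)$ depends on at most two bits of $a$, and $P(y(a))$ has real degree at most $2T$ in $a$.

For fixed $a$, the map $y\mapsto y(a)$ translates the shares by a constant and the variables $e_{ll'}$ by a function of the shares. It is therefore a bijection from $Y_{u,v}$ onto $Y_{u,v}$ or $Y_{u,v'}$, according to the parity of $a$. Apply Fact~\ref{f:known}(a) for each $y$ and average over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}]
Let $\varphi$ be a 3-CNF formula on $k$ variables with unique satisfying assignment $w^*$. Let $\ell=\ell_0$. For a matrix $H\in\F_2^{\ell\times k}$, consider the following condition on $(s,w,z)\in\F_2^\ell\times\F_2^k\times\F_2^k$:
\[
(w=0\text{ and }z=0)\qquad\text{or}\qquad(z\ne0,\ \varphi(w)=1,\text{ and }s=Hw).
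\]
Express this condition and $u=\tg(s)$ by quadratic equations, with one extra variable per gate, and apply Lemma~\ref{lm:share}. Whenever $\ell\le k$, the resulting tagged system has size at most $k^c$ for an absolute constant $c$. So we may fix $c$, then $r$ as in Theorem~\ref{th:embed}, then $c'=1/(6r)$, and take $k$ large.

Write $Y(s,w,z)$ for the set of solutions encoding $(s,w,z)$. Let
\[
Y^0=\bigcup_sY(s,0,0),\qquad Y^1=\bigcup_{z\ne0}Y(Hw^*,w^*,z).
\]
Then $|Y^1|/|Y^0|=(2^k-1)/2^\ell\ge k$, and the other hypotheses of property 2 hold by Fact~\ref{f:tag}. We can sample uniformly from $Y^0$ and from each $Y(s,0,0)$ without knowing $w^*$.

Let $P_H(s)$ be the probability that \textsc{Test} accepts when $\nu$ is uniform on $Y^0$ and the challenge is uniform on $Y(s,0,0)$. By property 1, the average of $P_H(s)$ over $s$ is at least $1/2$. The sets $Y(Hw^*,0,0)$ and $Y(Hw^*,w^*,z)$ have the same tag. So properties 2 and 3 and Lemma~\ref{lm:share} give
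\[
P_H(Hw^*)\le0.45+O(k^{-1/6})\le0.46.
\]

There are $2^\ell=\mathrm{poly}(k)$ seeds. Estimate every $P_H(s)$ to within $0.005$, with total failure probability $2^{-k}$, and list the seeds whose estimate is at most $0.465$. When the estimates are accurate, the list contains $Hw^*$. Its members have $P_H(s)\le0.47$, so it contains at most a $50/53$ fraction of the seeds. Hence, for every $H$, a random member $\hat s$ of the list equals $Hw^*$ with probability at least $1.05\cdot2^{-\ell}$.

We turn this into a predictor for inner products with $w^*$. (Recovering a witness from slightly shortened lists of candidates goes back to Sivakumar \cite{Siv}.) Given $a\in\F_2^k$, choose a uniform nonzero $b\in\F_2^\ell$ and a uniform $H$ with $b^{\mathsf T}H=a^{\mathsf T}$. Compute $\hat s$ and output $\langle b,\hat s\rangle$. For uniform $a$, the pair $(H,\hat s)$ is independent of $b$. Writing $\eta=\Pr[\hat s=Hw^*]$, the output equals $\langle a,w^*\rangle$ with probability
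\[
\eta+(1-\eta)\frac{2^{\ell-1}-1}{2^\ell-1}=\frac12+\frac{2^\ell\eta-1}{2(2^\ell-1)}\ge\frac12+\frac{2^{-\ell}}{40}.
\]
By Fact~\ref{f:known}(b) we find $w^*$ in randomized polynomial time, checking candidates against $\varphi$. By Fact~\ref{f:known}(c), $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\section{Extension to General Hypotheses}\label{sec:lwe}

A general circuit can add up the shares in Lemma~\ref{lm:share}, so for energy-based learners we hide the mode cryptographically.

The \emph{LWE assumption} \cite{Reg}, with polynomial modulus, states the following. For every polynomially bounded, efficiently computable prime $Q=Q(k)$, no randomized polynomial-time algorithm distinguishes these two matrices in $\Z_Q^{(k+1)\times k^2}$ with constant advantage:
\begin{itemize}
\item a uniform matrix;
\item a matrix whose first $k$ rows $A'$ are uniform and whose last row is $\sigma^{\mathsf T}A'+e^{\mathsf T}$, where $\sigma$ is uniform and $e$ has independent discrete Gaussian entries of width $2\sqrt k$.
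\end{itemize}
The only property of $e$ we use is that $\|e\|_\infty\le k$ with probability $1-o(1)$.

\begin{theorem}\label{th:lwe}
Let $t\ge3$, $\lambda>1$, and $\gamma\in(0,1]$. Under the LWE assumption, $\M(t,\lambda,\lambda)$ has no polynomial-time energy-based learner that uses at most $n^{t-\gamma}$ samples.
\end{theorem}
\begin{proof}
Suppose there is such a learner. We build a distinguisher from \textsc{Test} and the tag-based trapdoor of \cite{ABB,MP}.

\emph{Parameters.} The tagged system below has size $k^c$ for an absolute constant $c$, provided $\ell$ and $\log_2Q$ are at most $\sqrt k$. Fix this $c$ and then $r$. Let $N_1=\mathrm{poly}(k)$ bound the number of samples used by \textsc{Test}. Choose $\ell=O(\log k)$ with $\ell\ge\ell_0$ and $2^\ell\ge kN_1$. Let $L=k^5N_1$, and let $Q$ be the least prime above $k^82^\ell L$. Put $d'=(k+1)\lceil\log_2Q\rceil\le k^2$ and $d=k^2+d'$. Let $G\in\Z_Q^{(k+1)\times d'}$ be the matrix of powers of two that maps the binary expansion of a vector to that vector. We view seeds $s\in\F_2^\ell$ also as integers in $[0,2^\ell)$.

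\emph{The system.} On input $A$, choose a uniform $R\in\{0,1\}^{k^2\times d'}$, a uniform seed $s^*$, and a uniform $w^*\in\{1,\dots,L\}^d$. Working modulo $Q$, define
\[
A^\sharp=AR-s^*G,\qquad A_s=[\,A\mid A^\sharp+sG\,],\qquad h=A_{s^*}w^*,
\]
\[
W_s=\{w\in\{1,\dots,L\}^d:A_sw=h\}.
\]
The tagged system describes the evaluation of a circuit that checks $w\in W_s$ and computes the tag $\tg(s)$. It depends only on $(A,A^\sharp,h)$. Its solutions correspond bijectively to the pairs $(s,w)$ with $w\in W_s$. Let $Y^1$ consist of the pairs with $s=s^*$, and $Y^0$ of the rest.

\emph{Sampling from $Y^0$.} Let $s\ne s^*$. For $b\in\Z_Q^{k+1}$, let $g$ be the binary expansion of $(s-s^*)^{-1}b$, and put $\iota(b)=(-Rg,g)\in\Z^d$. Then $A_s\iota(b)=b$ and $\|\iota(b)\|_\infty\le k^2$. Consider the map
\[
w_0\mapsto w_0+\iota(h-A_sw_0)
\]
from $\Z^d$ to $\{w\in\Z^d:A_sw=h\}$. The preimages of $w$ are exactly the $Q^{k+1}$ points $w-\iota(b)$. The map moves each coordinate by at most $k^2$. So the preimage of $W_s$ contains the box $\{1,\dots,L\}^d$ shrunk by $k^2$ on each side, and is contained in the box enlarged by $k^2$. It follows that
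\[
|W_s|=\big(1\pm O(k^4/L)\big)\,L^d/Q^{k+1},
\]
and that the image of a uniform point of the box is $O(k^4/L)$-close to uniform on $W_s$. Choosing $s\ne s^*$ uniformly, we can thus sample uniformly from $Y^0$ up to distance $o(1/N_1)$. The same count verifies the hypothesis on the tags of $Y^0$ in property 2.

The distinguisher runs \textsc{Test} on these samples, with challenge $(s^*,w^*)$. Conditioned on $(A,R,s^*,h)$, the vector $w^*$ is uniform on $W_{s^*}$ and independent of the samples.

\emph{The LWE case.} We have $(-\sigma^{\mathsf T},1)A_{s^*}=(e^{\mathsf T},e^{\mathsf T}R)$. With probability $1-o(1)$, its entries are at most $k^3$ in absolute value. Then $A_{s^*}$ takes at most $5k^5L\cdot Q^k$ values on the box. With probability at least $1-1/k$, the fiber containing $w^*$ therefore has size at least $L^d/(5k^6LQ^k)$. In that case
\[
\frac{|Y^1|}{|Y^0|}\ge\frac{Q}{10k^6L\,2^\ell}\ge k.
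\]
By property 2, the distinguisher accepts with probability at most $0.45+o(1)$.

\emph{The uniform case.} Let $\nu$ be the law of a uniform seed $s$ followed by a uniform $w\in W_s$. It depends only on the tagged system. Since $2^\ell\ge kN_1$, our samples are jointly $o(1)$-close to independent samples from $\nu$.

Each column of $R$ has $k^2\ge(k+1)\log_2Q+k$ bits of entropy. By the leftover hash lemma, $(A,AR)$ is $o(1)$-close to uniform, and hence so is $(A,A^\sharp,s^*)$. A second application, to the hash $w^*\mapsto A_{s^*}w^*$, shows that $(A,A^\sharp,s^*,h)$ is $o(1)$-close to uniform. So, up to distance $o(1)$, the seed $s^*$ is independent of the tagged system, and the challenge is one more independent sample from $\nu$. By property 1, the distinguisher accepts with probability at least $1/2-o(1)$.

The two acceptance probabilities differ by a constant, contradicting the LWE assumption.
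\end{proof}

\end{document}
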